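# Learning with Coupled Uncertainty in Hindsight

Claude

*Autonomous unpublished manuscript*

## Abstract

Under coupled uncertainty, a learner receives a cheap coarse measurement of every outcome, such as the verdict of an LLM judge, but can afford ground truth for only a few outcomes. We determine how far coarse measurements can replace ground truth when the data form an arbitrary sequence. Suppose there are $K$ arms, $T$ rounds and $nK$ ground truth queries, and that unknown calibrations from a class of pseudo-dimension $d$ convert coarse measurements into ground truth with mean squared error $\nu$. Our algorithm CUEW has expected regret $\tilde{\mathcal O}(\sqrt{KT}+T\sqrt{\nu/n}+T\sqrt d/n)$ on every sequence. It does not need to know $\nu$, and it also competes with context-dependent policies. For every binary class with $2\le d\le n$ we prove a matching lower bound using i.i.d. data, so arbitrary drift costs only logarithmic factors. This covers classes, such as thresholds, that cannot be learned online: the calibrated judge only has to be right about past outcomes. If the data can react to the learner's queries, the minimax regret follows the same formula with the Littlestone dimension in place of $d$.

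## 1 Introduction

Predictive models increasingly stand in for expensive measurements. Language models grade the answers of other language models, and simulators and risk scores replace experiments and clinical follow-up. These measurements are cheap, but they can be misaligned with the quantity of interest, so some ground truth is always needed. The basic question is how much.

Anonymous (n.d.) posed this question as a bandit problem with *coupled uncertainty*, in which each ground truth query also returns the coarse measurement of the same outcome. Their algorithm CUUCB queries a fraction $\alpha$ of its pulls and has regret $\mathcal O(\sqrt{C_\alpha T\log T})$. Here $C_\alpha=\sum_i\mathrm{Var}^{\mathrm G}(i)\big((1-\rho(i)^2)/\alpha+\rho(i)^2\big)$, and $\rho(i)$ is the correlation between the two measurements of arm $i$. The analysis requires i.i.d. data and a linear calibration, and it leaves context-dependent decisions open.

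In deployment, however, prompts and patients drift, and drift appears to destroy the benefit of coupling. Suppose a human accepts an answer exactly when the judge's score exceeds an unknown threshold. If the scores follow a random binary search for that threshold, then every new label is a fair coin given the current score and the entire past. No forecast can then reduce the order of the variance of the next reward estimate. Recalibrating the past does not seem to help either. With $n$ labels one can estimate a cumulative reward to within about $\Delta=T/n$. But the known guarantee for acting on such estimates has order $\sqrt{T\Delta}=T/\sqrt n$ (Bar-On & Mansour, 2024), which is achievable with no judge at all.

We show that the benefit of coupling nevertheless survives. With $nK$ queries, our algorithm Coupled Uncertainty Exponential Weights (CUEW) has expected regret

$$
\tilde{\mathcal O}\left(\sqrt{KT}+T\sqrt{\frac{\nu}{n}}+\frac{T\sqrt d}{n}\right)\tag{1}
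$$

on every sequence, with or without contexts. Here $d$ is the pseudo-dimension of the calibration class, and $\nu$ is the unknown error of the best calibration in hindsight. Thus about $\nu T+\sqrt{dKT}$ queries give the regret of a learner that sees ground truth in every round. In the threshold example with two arms and $\sqrt T$ queries, the regret falls from order $T^{3/4}$ to $\tilde{\mathcal O}(\sqrt T)$.

We complement (1) with a characterization for all binary classes of VC dimension at least two. Up to logarithms, the minimax regret is determined by the VC dimension when the sequence is fixed in advance, and by the Littlestone dimension when it can react to the learner's queries.

The main idea is that *unbiased* estimates of past rewards with accuracy $\Delta$ can be turned into regret $\tilde{\mathcal O}(\Delta)$ rather than $\sqrt{T\Delta}$. From logarithmically many independent estimates, the learner can sample almost exactly from an exponential weights distribution that it cannot compute. The difficulty is to collect such estimates under bandit feedback. Exploration is costly, and the learner's own choices can make its calibration depend on the noise that it is trying to correct.

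## 2 Related Work

The closest work is Anonymous (n.d.), whose feedback model we adopt. Other stochastic models use control variates with known means (Verma & Hanawal, 2021) or offline surrogate rewards (Ji et al., 2025). Lee & Kosorok (2026) study contextual bandits with a surrogate, a fixed mean reward function, $N$ policies and $B$ queries. Their bound $\tilde{\mathcal O}(\sqrt{KT\log N}(1+\sqrt{T/B}))$ has order $T/\sqrt n$ whatever the quality of the surrogate. They also prove an $\Omega(T/B)$ lower bound for two arms when queries precede the surrogate. Our lower bound for the last term of (1) uses rare informative outcomes in the same way, and identifies the dependence on $K$ and $d$.

For arbitrary sequences without coarse measurements, label-efficient learning has regret $\tilde\Theta(T/\sqrt n)$ (Cesa-Bianchi et al., 2005; Audibert & Bubeck, 2010). Optimistic methods benefit from forecasts of the rewards (Rakhlin & Sridharan, 2013; Mitra & Gopalan, 2020; Wei et al., 2020), but they pay for the error of each forecast at the time it is made. Bar-On & Mansour (2024) allow past feedback to be revised, without assuming unbiasedness. A contrast between the VC and Littlestone dimensions is known for sampling from a stream (Alon et al., 2021).

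Several of our tools are borrowed. We use augmented inverse propensity weighted (AIPW) estimators with sample splitting (Robins & Rotnitzky, 1995; Angelopoulos et al., 2023; Zrnic & Candès, 2024). Our sampler is a variant of the exponential Bernoulli race of Dughmi et al. (2017). Dyadic aggregation, and the fact that only one-round marginals matter on a fixed sequence, appear in private online learning (Agarwal & Singh, 2017). Keeping an estimator's randomness unused until it is needed is familiar from robust streaming (Ben-Eliezer et al., 2020). Our restarts resemble Fixed Share (Herbster & Warmuth, 1998), and our increasing exploration weights resemble online set cover (Alon et al., 2003).

## 3 The Coupled Uncertainty Framework for Arbitrary Sequences

In round $t$, a context $c_t$ arrives. Each action $i\in[K]$ has a ground truth reward $y_t(i)\in[0,1]$ and a coarse measurement $z_t(i)$ in an arbitrary set $\mathcal Z$. After seeing $c_t$, the learner chooses an action $i_t$ and a measurement type $m_t\in\{\mathrm C,\mathrm G\}$. It then observes $z_t(i_t)$, and also $y_t(i_t)$ if $m_t=\mathrm G$.

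The possible relations between the two measurements are described by a known class $\mathcal F$ of *calibrations* $f:\mathcal Z\to[0,1]$. We do not assume that any of them is accurate.

**Example 3.1 (Routing with an LLM judge).** *A platform sends prompt $c_t$ to one of $K$ models. The coarse measurement contains the prompt, the answer and the judge's output, and the ground truth is a human rating. The class $\mathcal F$ may consist of affine rescalings of the judge's score, thresholds on that score, or linear classifiers on the judge's embedding. The prompts may change arbitrarily over time.*

## 4 Adversarial Bandits with Coupled Uncertainties

The learner may choose $m_t=\mathrm G$ in at most $B$ rounds, where $2\le K\le B\le T$. We write $n=B/K$. The learner competes with a set $\Pi$ of $N$ policies that map contexts to actions, and the $K$ constant policies give the multi-armed bandit. Abbreviate $y_t(\pi)=y_t(\pi(c_t))$ and $z_t(\pi)=z_t(\pi(c_t))$. The regret and the *residual* of the sequence are

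$$
\mathrm{Regret}(T)=\max_{\pi\in\Pi}\sum_{t=1}^T\big(y_t(\pi)-y_t(i_t)\big),\qquad
\nu=\max_{\pi\in\Pi}\inf_{f\in\mathcal F}\frac1T\sum_{t=1}^T\big(y_t(\pi)-f(z_t(\pi))\big)^2 .
$$

Each policy may have its own calibration. We make two assumptions.

**Assumption 4.1.** *The class $\mathcal F$ has pseudo-dimension at most a known $d\ge1$. That is, the maps $(z,u)\mapsto\mathbb 1\{f(z)\ge u\}$ have VC dimension at most $d$.*

**Assumption 4.2.** *The sequence $(c_t,z_t,y_t)_{t\le T}$ is fixed before play.*

For scalar coarse measurements, affine maps clipped to $[0,1]$ have $d=2$. In the multi-armed case they give $\nu\le\max_i\mathrm{Var}^{\mathrm G}(i)(1-\rho(i)^2)$, with variances and correlations computed along the sequence. For $B=\alpha T$, the bound (1) becomes $\tilde{\mathcal O}(\sqrt{KT(1+\nu/\alpha)}+K/\alpha)$. This is the worst-case form of the CUUCB bound, now without a stochastic assumption. Our budget is pooled across arms, whereas CUUCB fixes a ratio for each arm.

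## 5 Coupled Uncertainty Exponential Weights

Every round of CUEW either explores or exploits, and feedback from exploitation is never used. We set

$$
H=\lceil\log_2(2T)\rceil,\quad L=\lceil\log_2(2NKT)\rceil,\quad J=16H^2,\quad
\beta=\frac{n}{12T},\quad\gamma=\frac1{4\sqrt{KT}},\quad\kappa=\frac1{8T}.
$$

### 5.1 Exploration Rates

Restarts, defined in Section 5.3, divide the rounds into *epochs* separately for each policy. Policy $\pi$ has a weight $w_t(\pi)$, which equals $\kappa/N$ in the first round of each of its epochs. Define

$$
q_t(i)=\gamma+\sum_{\pi:\pi(c_t)=i}w_t(\pi),\qquad s_t(i)=q_t(i)+\frac{1-\sum_jq_t(j)}{K}.\tag{2}
$$

The learner draws a *slot* $\sigma_t\sim s_t(\cdot)$, which is the only action that it may explore in round $t$. When they have no argument, $q_t$ and $s_t$ denote the values at $\sigma_t$. Round $t$ *matches* $\pi$ if $\pi(c_t)=\sigma_t$. After the round, the weight of each matched policy is multiplied by $1+\kappa/q_t$. For an interval $I$, let $I(\pi)$ be the set of its rounds that match $\pi$.

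**Lemma 5.1 (Exploration guarantee).** *The following hold for any choice of restarts.*

1. *The weights in the last rounds of all epochs of all policies sum to at most $1/4$. Moreover, $\sum_iq_t(i)\le1/2$ and $s_t(i)\ge1/(2K)$.*
2. *Every interval $I$ inside an epoch of $\pi$ satisfies*

$$
\sum_{t\in I(\pi)}\frac1{q_t}\le16LT.\tag{3}
$$

The proofs for this section are in Appendix B. We will estimate sums of the thinned rewards

$$
\tilde y_t(\pi)=\mathbb 1\{\pi(c_t)=\sigma_t\}\,y_t(\pi)/s_t\in[0,2K],
$$

which are unbiased for $y_t(\pi)$ but are mostly unobserved. Given the slots, several estimators can sample independently without ever asking for two different actions in one round.

### 5.2 Unbiased Estimators Calibrated in Hindsight

A *block* is a dyadic interval $\{(a-1)2^j+1,\dots,a2^j\}\subseteq[T]$. There are at most $2T$ blocks, and each round lies in at most $H$ of them. Every interval is the disjoint union of its maximal blocks, of which there are at most $2H$.

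We keep copies $k=0,\dots,7H$ of the estimator, and call copy $0$ the *pilot*. For each copy $k$, block $I$ and round $t\in I$, draw independent uniform variables $U,V$ on $[0,1]$. Put $b_t=\min\{q_t,\beta\}$ and, suppressing $k$ and $I$, define

$$
\chi_t^{\mathrm C}=\mathbb 1\Big\{U\le\frac{q_t}{Js_t}\Big\},\qquad
\chi_t^{\mathrm G}=\mathbb 1\Big\{U\le\frac{b_t}{Js_t}\Big\},\qquad
\chi_t^{\mathrm F}=\mathbb 1\Big\{q_t>\beta,\ V\le\frac{\beta}{Js_t}\Big\}.\tag{4}
$$

These indicators request a coarse measurement, a label for correction and a label for fitting, respectively.

The round explores, meaning that it plays $\sigma_t$, if any request is made. At most $2H(7H+1)\le J$ uniform variables are drawn in a round, so this has probability at most $q_t/s_t$ given the slot. If no request is made, the round explores with the extra probability needed to bring the total to exactly $q_t/s_t$. We set $m_t=\mathrm G$ exactly when a label is requested. Consequently, given the past:

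- action $i$ is explored with probability exactly $q_t(i)$;
- a query is made with probability at most $\sum_is_t(i)\cdot\beta/s_t(i)=K\beta$.

Let $\mathcal F_T=\{\lfloor Tf\rfloor/T:f\in\mathcal F\}$. When block $I$ ends, copy $k$ fits, for each $\pi$, a function $\hat f\in\mathcal F_T$ that minimizes

$$
\sum_{t\in I(\pi)}\chi_t^{\mathrm F}\big(y_t(\pi)-f(z_t(\pi))\big)^2,
$$

with ties broken by a fixed rule. Call the minimum $\hat R_I^k(\pi)$. The copy then estimates $S_I(\pi)=\sum_{t\in I}\tilde y_t(\pi)$ by

$$
Z_I^k(\pi)=J\sum_{t\in I(\pi)}\left[\frac{\chi_t^{\mathrm C}}{q_t}\hat f(z_t(\pi))+\frac{\chi_t^{\mathrm G}}{b_t}\big(y_t(\pi)-\hat f(z_t(\pi))\big)\right].\tag{5}
$$

The function $\hat f$ is never applied to a later round. To state the accuracy of (5), define

$$
R_I(\pi)=\min_{f\in\mathcal F_T}\sum_{t\in I(\pi):\,q_t>\beta}\frac{\beta}{Js_t}\big(y_t(\pi)-f(z_t(\pi))\big)^2,\qquad
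\psi(x)=\sqrt{KT}+\frac{\sqrt{x/L+d}}{\beta}.
$$

We call $(\sigma_t,q_t,s_t)_{t\in I}$ the *design* on $I$. Restarts will depend only on pilot estimates of completed blocks. Hence the design on $I$ is independent of all uniform variables attached to $I$, including those of the pilot.

**Lemma 5.2 (Concentration of $Z_I^k$).** *Fix $I,\pi,k$ and condition on the design on $I$. Then $Z_I^k(\pi)$ has mean $S_I(\pi)$. With probability at least $1-4e^{-5L}$, both of the following hold:*

1. $\psi(R_I(\pi))\le4\psi(\hat R_I^k(\pi))$;
2. *if (3) holds, then* $|Z_I^k(\pi)-S_I(\pi)|\le52LJ\,\psi(R_I(\pi))$.

The first inequality lets the pilot certify the accuracy of every copy without knowing $\nu$.

### 5.3 Sampling from Unknown Exponential Weights

Let $\hat R_t$ be the maximum of $\hat R_I^0(\pi)$ over all policies and all blocks that end before round $t$, with $\hat R_1=0$. Let $\Delta_t$ be the least power of two that is at least $416HLJ\,\psi(\hat R_t)$, and put $\eta_t=1/(4\Delta_t)$.

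Each epoch has a numerical *offset*. If the current epoch of $\pi$ began in round $\tau$ with offset $o$, its true and estimated *scores* are

$$
Y_t(\pi)=o+\sum_{u=\tau}^{t-1}\tilde y_u(\pi),\qquad Y_t^k(\pi)=o+\sum_IZ_I^k(\pi),
$$

where $I$ ranges over the maximal blocks of $[\tau,t-1]$.

**Restart rule.** After round $t<T$, if $\Delta_{t+1}>\Delta_t$, every policy begins a new epoch with offset $0$. Otherwise, let $Y_+^0(\pi)$ be the value that $Y_{t+1}^0(\pi)$ would take without a restart, and let $M=\max_\pi Y_+^0(\pi)$. Each policy with $Y_+^0(\pi)<M-(4L+2)\Delta_t$ begins a new epoch with offset $M-(4L+1)\Delta_t$.

The same offset enters the true and estimated scores, so estimation errors do not accumulate across epochs.

We would like to exploit by drawing a policy from the unknown distribution $p_t(\pi)\propto e^{\eta_tY_t(\pi)}$. To do so, we repeat the following trial until it accepts.

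1. Propose $\pi$ with probability proportional to $e^{\eta_tY_t^0(\pi)}$, and draw $j\sim\mathrm{Poisson}(1)$.
2. For each of the next $j$ copies $k\ge1$ not yet used in this round, toss a coin whose probability of heads is $\frac12+\eta_t(Y_t^k(\pi)-Y_t^0(\pi))$, clipped to $[0,1]$.
3. Accept $\pi$ if all $j$ coins show heads.

Let $\hat\pi_t$ be the accepted policy, or an arbitrary policy if the copies run out.

Let $\mathcal P_t$ be the $\sigma$-field generated by the slots and the pilot's uniform variables in rounds before $t$. The quantities $w_t,\Delta_t,Y_t,Y_t^0$ and $p_t$ are $\mathcal P_t$-measurable. Let $\mathcal E_t\in\mathcal P_t$ be the event that both conclusions of Lemma 5.2 hold for the pilot, for all policies and all blocks that end before $t$.

**Lemma 5.3 (Almost exact sampling).** *On $\mathcal E_t$, the law of $\hat\pi_t$ given $\mathcal P_t$ is within total variation distance $3/T$ of $p_t$.*

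The same copies serve every round. This is harmless because expected regret depends only on one-round marginals, and $\hat\pi_t$ never influences the design.

**Algorithm 1** Coupled Uncertainty Exponential Weights (CUEW)

> **Input:** $T,B,\Pi,\mathcal F,d$. Begin an epoch with offset $0$ for every policy.
>
> **For** $t=1,\dots,T$:
> 1. Observe $c_t$ and draw $\hat\pi_t$.
> 2. Compute (2), and draw the slot and the requests (4).
> 3. If the round explores, play $\sigma_t$ and serve the requests. Otherwise play $\hat\pi_t(c_t)$.
> 4. Update the weights, and compute (5) for the blocks that end at $t$.
> 5. Apply the restart rule.
>
> If a query would exceed the budget, play action $1$ with $m_t=\mathrm C$ from then on.

All lemmas refer to the algorithm without its last line, whose effect is bounded in the proof of Theorem 5.5.

### 5.4 Regret Analysis of CUEW

Exploration may occupy a constant fraction of the rounds. It is still cheap, because a policy that falls far behind is restarted and its weight only increases between restarts. For a comparator $\pi^*$, define

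$$
\Gamma=\sum_t\big(\tilde y_t(\pi^*)-\langle p_t,\tilde y_t\rangle\big)+\sum_t\sum_\pi w_t(\pi)\big(\langle p_t,\tilde y_t\rangle-\tilde y_t(\pi)\big).
$$

**Lemma 5.4 (Exploitation and exploration costs).** *On $\mathcal E_T$, we have $\Gamma\le12L\Delta_T+\sum_t\eta_t\langle p_t,\tilde y_t^2\rangle$.*

**Theorem 5.5 (Regret bound).** *Under Assumptions 4.1 and 4.2, CUEW makes at most $B$ queries and satisfies, for a universal constant $C$,*

$$
\mathbb E[\mathrm{Regret}(T)]\le CL^2H^3\left(\sqrt{KT}+T\sqrt{\frac\nu n}+\frac{T\sqrt d}{n}\right).
$$

The first term is the cost of bandit feedback, the second comes from what the judge cannot explain, and the third is the cost of not knowing the calibration. The algorithm accesses $\mathcal F$ only through offline least squares. The result concerns rates: the constants are large, the algorithm enumerates $\Pi$, and the dependence on $N$ is $\log^2N$ rather than the usual $\sqrt{\log N}$.

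## 6 Minimax Regret

We now consider the multi-armed bandit with a class $\mathcal F$ of $\{0,1\}$-valued functions, whose pseudo-dimension is its VC dimension. A *shattered tree* is a complete binary tree whose internal nodes carry points of $\mathcal Z$ and have outgoing edges labeled $0$ and $1$, such that every root-to-leaf path agrees with some $f\in\mathcal F$. The *Littlestone dimension* is the supremum of the depths of shattered trees.

For $\nu\in[0,1]$, let $\mathfrak R^{\mathrm{obl}}$ be the minimax expected regret over fixed sequences with residual at most $\nu$. Define $\mathfrak R^{\mathrm{ad}}$ in the same way for adaptive adversaries. These choose $(z_t,y_t)$ after seeing $(i_u,m_u)_{u<t}$, and must keep the residual at most $\nu$ for every sequence of choices by the learner.

**Theorem 6.1 (Characterization).** *Let $\mathcal F$ be any binary class with VC dimension $d\ge2$ and Littlestone dimension $D$, either of which may be infinite. Put*

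$$
\Psi(x)=\sqrt{KT}+T\sqrt{\frac{\min\{1,\ \nu+x/n\}}{n}}.
$$

*There are universal constants $c,C>0$ such that*

$$
c\,\Psi(d)\le\mathfrak R^{\mathrm{obl}}\le C\log^5(T)\,\Psi(d),\qquad
c\,\Psi(D)\le\mathfrak R^{\mathrm{ad}}\le C\log^{3/2}(T)\,\Psi(D).
$$

The proof is in Appendix C, and the first lower bound uses only i.i.d. data. Up to logarithms, $\min\{T,\nu T+\sqrt{dKT}\}$ queries are therefore necessary and sufficient for regret $\sqrt{KT}$ on fixed sequences.

The second bound shows that Assumption 4.2 cannot be removed. Thresholds on the line, taken in both orientations, have $d=2$ and $D=\infty$. When $\nu=0$, such a judge reduces the required number of queries from $T$ to $\sqrt{KT}$ under arbitrary drift, yet gives no saving against an adversary that watches the queries.

## References

N. Agarwal and K. Singh. The price of differential privacy for online learning. *ICML*, 2017.

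N. Alon, B. Awerbuch, Y. Azar, N. Buchbinder, and J. Naor. The online set cover problem. *STOC*, 2003.

N. Alon, O. Ben-Eliezer, Y. Dagan, S. Moran, M. Naor, and E. Yogev. Adversarial laws of large numbers and optimal regret in online classification. *STOC*, 2021.

A. N. Angelopoulos, S. Bates, C. Fannjiang, M. I. Jordan, and T. Zrnic. Prediction-powered inference. *Science*, 2023.

Anonymous. Learning with coupled uncertainty. Manuscript under double-blind review, n.d.

J.-Y. Audibert and S. Bubeck. Regret bounds and minimax policies under partial monitoring. *JMLR*, 2010.

P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.

Y. Bar-On and Y. Mansour. Non-stochastic bandits with evolving observations. arXiv:2405.16843, 2024.

S. Ben-David, D. Pál, and S. Shalev-Shwartz. Agnostic online learning. *COLT*, 2009.

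O. Ben-Eliezer, R. Jayaram, D. P. Woodruff, and E. Yogev. A framework for adversarially robust streaming algorithms. *PODS*, 2020.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 2005.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. *STOC*, 2017.

M. Herbster and M. K. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

W. Ji, Y. Pan, R. Zhu, and L. Lei. Multi-armed bandits with machine learning-generated surrogate rewards. arXiv:2506.16658, 2025.

K. Lee and M. R. Kosorok. The surrogate is not the reward: Post-surrogate primary-outcome acquisition in contextual bandits. arXiv:2610.06610, 2026.

S. Mitra and A. Gopalan. On adaptivity in information-constrained online learning. *AAAI*, 2020.

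A. Rakhlin and K. Sridharan. Online learning with predictable sequences. *COLT*, 2013.

J. M. Robins and A. Rotnitzky. Semiparametric efficiency in multivariate regression models with missing data. *JASA*, 1995.

A. Verma and M. K. Hanawal. Stochastic multi-armed bandits with control variates. *NeurIPS*, 2021.

C.-Y. Wei, H. Luo, and A. Agarwal. Taking a hint: How to leverage loss predictors in contextual bandits? *COLT*, 2020.

T. Zrnic and E. J. Candès. Cross-prediction-powered inference. *PNAS*, 2024.

## A Supporting Technical Results

**Lemma A.1.** *Let $X_t\in[0,1]$ be adapted, with conditional means $\mu_t$. Then both $M=\sum_t(X_t-2\mu_t)$ and $M=\sum_t(\mu_t/2-X_t)$ satisfy $\mathbb Ee^M\le1$. Any $m$ variables with $\mathbb Ee^{M_j}\le1$ satisfy $\mathbb P(M_j>x)\le e^{-x}$ and $\mathbb E\max_jM_j\le\ln m$.*

*Proof.* Use $e^x\le1+2x$ and $e^{-x}\le1-x/2$ on $[0,1]$, followed by the inequalities of Markov and Jensen. □

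**Lemma A.2 (Bernstein's inequality).** *A sum of independent centered variables, each bounded by $W$ in absolute value and with total variance at most $v$, has absolute value at most $\sqrt{2vx}+2Wx/3$ with probability at least $1-2e^{-x}$.*

**Lemma A.3.** *On any $T$ points, $\mathcal F_T$ has at most $e^{2dL}$ distinct restrictions. Rounding $f$ increases its total squared error on these points by at most $2$.*

*Proof.* We have $\lfloor Tf(z)\rfloor=\sum_{j=1}^T\mathbb 1\{f(z)\ge j/T\}$. Sauer's lemma, applied to the $T^2$ pairs $(z,j/T)$, gives at most $(T^2+1)^d$ restrictions. Each squared error changes by at most $2/T$. □

**Lemma A.4 (Ben-David et al., 2009; Cesa-Bianchi & Lugosi, 2006, Section 3.3).** *Let $\mathcal F$ have Littlestone dimension at most $D$. There are at most $(T+1)^D$ experts, each mapping prefixes $z_1,\dots,z_t$ to $\{0,1\}$, such that on any sequence of length at most $T$ each $f\in\mathcal F$ agrees with some expert throughout. For labels in $[0,1]$, their exponentially weighted average has total squared error at most $2D\ln(T+1)$ above that of the best $f\in\mathcal F$.*

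## B Proofs for Coupled Uncertainty Exponential Weights

### B.1 Proof for the exploration rates

*Proof of Lemma 5.1.* The matched policies have total weight at most $q_t$, so each round adds at most $\kappa$ to the weights. There are at most $NT$ epochs, and each starts with weight $\kappa/N$. The total weight created up to any time is thus at most $2T\kappa=1/4$. Since $K\gamma\le1/4$, the first claim follows.

Next, $\kappa/q_t\le\kappa/\gamma\le1$, and $\ln(1+x)\ge x/2$ on $[0,1]$. Within an epoch, a weight grows from $\kappa/N$ to at most $1/4$. Hence $\sum_{t\in I(\pi)}\kappa/(2q_t)\le\ln(2NT)\le L$, which is (3). □

### B.2 Proof for the hindsight estimator

*Proof of Lemma 5.2.* We drop $\pi$ from the notation and write $R=R_I(\pi)$ and $\hat R=\hat R_I^k(\pi)$. Let $R(f)$ and $\hat R(f)$ be the objectives whose minima these are. Given the design, $\hat R(f)$ is a sum of independent variables in $[0,1]$ with mean $R(f)$. By Lemmas A.1 and A.3, with probability at least $1-2e^{-5L}$, every $f\in\mathcal F_T$ satisfies

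$$
R(f)\le2\hat R(f)+14dL,\qquad\hat R(f)\le2R(f)+7dL.
$$

On this event,

$$
R\le R(\hat f)\le2\hat R+14dL\le4R+28dL.\tag{6}
$$

In particular $R/L+d\le15(\hat R/L+d)$, which gives the first conclusion.

Now condition also on the variables $V$, which determine $\hat f$. The summands of (5), including the factor $J$, are then independent with means $y_t/s_t$. This proves unbiasedness. Each summand differs from its mean by at most

$$
J/\gamma+J/\beta+2K\le8J\psi(0).\tag{7}
$$

If $q_t\le\beta$, the function $\hat f$ cancels and the summand has second moment at most $J/(s_tq_t)$. If $q_t>\beta$, its second moment is at most

$$
\frac{2J}{s_tq_t}+2\Big(\frac J\beta\Big)^2\frac{\beta}{Js_t}\big(y_t-\hat f(z_t)\big)^2.
$$

Under (3) and (6), and since $1/s_t\le2K$, the total variance is at most

$$
64JLKT+2(J/\beta)^2(4R+28dL)\le64LJ^2\psi(R)^2.
$$

Lemma A.2 with $x=5L$ bounds the error by $(\sqrt{640}+80/3)LJ\psi(R)\le52LJ\psi(R)$, except with probability $2e^{-5L}$. □

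### B.3 Proof for the sampler

*Proof of Lemma 5.3.* Condition on $\mathcal P_t$, assume $\mathcal E_t$, and drop the index $t$. A score involves at most $2H$ blocks, all of which satisfy (3). Therefore

$$
|Y^0(\pi)-Y(\pi)|\le2H\cdot52LJ\cdot4\psi(\hat R_t)\le\Delta.\tag{8}
$$

The uniform variables of the copies $k\ge1$ are independent of $\mathcal P_t$. The vectors $Y^k$ are therefore conditionally i.i.d., with mean $Y$. On $\mathcal E_t$, every completed block has $\psi(R_I(\pi))\le4\psi(\hat R_t)$. So for each $\pi$, Lemma 5.2 gives $|Y^k(\pi)-Y(\pi)|\le\Delta$ except with probability $8He^{-5L}$. By (7), this difference never exceeds $T\Delta$.

Let $\theta(\pi)$ be the probability that a fresh copy gives heads for $\pi$. Before clipping, the coin's parameter has mean $\frac12+\eta(Y(\pi)-Y^0(\pi))$, which lies in $[\frac14,\frac34]$ by (8). Clipping acts only when $|Y^k(\pi)-Y(\pi)|>\Delta$, and it changes the parameter by at most $T/4$. Hence

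$$
\Big|\theta(\pi)-\tfrac12-\eta\big(Y(\pi)-Y^0(\pi)\big)\Big|\le2HTe^{-5L}\le1/T.
$$

Suppose first that there are infinitely many copies. The trials are then i.i.d., and a proposal $\pi$ is accepted with probability $\sum_je^{-1}\theta(\pi)^j/j!=e^{\theta(\pi)-1}$. The output law is proportional to $e^{\eta Y^0(\pi)+\theta(\pi)}$. It is therefore at least $e^{-2/T}p(\pi)$ at every $\pi$, and so is within total variation distance $2/T$ of $p$.

A trial with $j=0$ always accepts. Thus more than $7H$ copies are needed only if the first $3H$ Poisson variables are all nonzero or sum to more than $7H$. This has probability at most

$$
(1-1/e)^{3H}+e^{3H(e-1)-7H}\le2e^{-H}\le1/T.\qquad\square
$$

### B.4 Proofs for the regret of CUEW

*Proof of Lemma 5.4.* Call a maximal interval on which $\Delta_t$ is constant a *phase*. Fix a phase with parameters $\Delta$ and $\eta$, and let $\Phi(Y)=\eta^{-1}\ln\sum_\pi e^{\eta Y(\pi)}$. Since $\eta\tilde y_t\le1$, Jensen's inequality and $e^x\le1+x+x^2$ give

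$$
\langle p_t,\tilde y_t\rangle\le\Phi(Y_t+\tilde y_t)-\Phi(Y_t)\le\langle p_t,\tilde y_t\rangle+\eta\langle p_t,\tilde y_t^2\rangle.\tag{9}
$$

Consider the restart step between rounds $t$ and $t+1$ of the phase. As in (8), $Y_+^0$ is within $\Delta$ of $Y_+=Y_t+\tilde y_t$ in every coordinate. This has three consequences.

- (a) A restarted policy has $Y_+(\pi)<M-(4L+1)\Delta$. Restarts therefore never decrease a true score, or $\Phi$.
- (b) We have $\max Y_+\ge M-\Delta$, so each new offset lies at least $4L\Delta=L/\eta$ below $\max Y_+$. The step increases $\Phi$ by at most $Ne^{-L}/\eta\le1/(\eta T)$.
- (c) After the step, all true scores lie in $[M-(4L+3)\Delta,\ M+\Delta]$. They are all zero when the phase begins. Hence in every round they differ by at most $(4L+4)\Delta$.

*Exploitation.* Let $b$ be the last round of the phase. By (a), the sum of $\tilde y_t(\pi^*)$ over the phase is at most $Y_b(\pi^*)+\tilde y_b(\pi^*)\le\Phi(Y_b+\tilde y_b)$. By (9) and (b), the phase contributes at most

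$$
\frac{\ln N+1}{\eta}+\sum_t\eta\langle p_t,\tilde y_t^2\rangle\le4L\Delta+\sum_t\eta\langle p_t,\tilde y_t^2\rangle
$$

to the first sum in $\Gamma$. The values of $\Delta$ are distinct powers of two, so the terms $4L\Delta$ add up to at most $8L\Delta_T$.

*Exploration.* Now let $[a,b]$ be an epoch of $\pi$. It lies within one phase. Write $x_t=\langle p_t,\tilde y_t\rangle-\tilde y_t(\pi)$. For $u\in[a,b]$, (9) and (a) give

$$
\sum_{t=u}^bx_t\le\Phi(Y_b+\tilde y_b)-\Phi(Y_u)-Y_b(\pi)+Y_u(\pi)\le\Phi(Y_b+\tilde y_b)-Y_b(\pi).
$$

By (c), the right side is at most $(\ln N)/\eta+2K+(4L+4)\Delta\le13L\Delta_T$. The weights are nondecreasing within the epoch. With the convention $w_{a-1}(\pi)=0$, summation by parts gives

$$
\sum_{t=a}^bw_t(\pi)x_t=\sum_{u=a}^b\big(w_u(\pi)-w_{u-1}(\pi)\big)\sum_{t=u}^bx_t\le13L\Delta_T\,w_b(\pi).
$$

By Lemma 5.1, the sum over all epochs of all policies is at most $\frac{13}4L\Delta_T$. Adding the two parts proves the lemma. □

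*Proof of Theorem 5.5.* The conditional query probabilities sum to at most $TK\beta\le B/6$. By Lemma A.1, the budget is exceeded with probability at most $e^{-B/2}$. Enforcing the budget therefore adds at most $Te^{-B/2}\le T/n$ to the expected regret, and we may ignore it from now on.

Given $\mathcal P_t$, the policy $\hat\pi_t$ is independent of the slot and the exploration decision in round $t$. By (2) and Lemma 5.3,

$$
\begin{aligned}
\mathbb E[y_t(i_t)\mid\mathcal P_t]&=\sum_iq_t(i)y_t(i)+\Big(1-\sum_iq_t(i)\Big)\mathbb E[y_t(\hat\pi_t)\mid\mathcal P_t]\\
&\ge\langle p_t,y_t\rangle-\sum_\pi w_t(\pi)\big(\langle p_t,y_t\rangle-y_t(\pi)\big)-K\gamma-\frac3T-\mathbb 1\{\mathcal E_t^c\}.
\end{aligned}
$$

A union bound gives $\mathbb P(\mathcal E_t^c)\le8NTe^{-5L}\le1/(KT)$. Let $\pi^*$ be the best policy, which is deterministic by Assumption 4.2. Since $\mathbb E[\tilde y_t\mid\mathcal P_t]=y_t$, we obtain

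$$
\mathbb E[\mathrm{Regret}(T)]\le\mathbb E\Gamma+\sqrt{KT}/4+4.
$$

We always have $\Gamma\le3KT$, $\mathbb E[\tilde y_t(\pi)^2\mid\mathcal P_t]\le2K$ and $\eta_t\le1/(4\sqrt{KT})$. Lemma 5.4 therefore yields

$$
\mathbb E[\mathrm{Regret}(T)]\le12L\,\mathbb E\Delta_T+\sqrt{KT}+7.\tag{10}
$$

It remains to bound $\mathbb E\Delta_T$. By Lemma A.3, each $\pi$ has a fixed $f_\pi\in\mathcal F_T$ with total squared error at most $\nu T+2$. The minimum $\hat R_I^0(\pi)$ is at most the training error of $f_\pi$. Given $\mathcal P_t$, round $t$ enters this training set with probability at most $\beta$. Lemma A.1 gives

$$
\mathbb E\exp\big(\hat R_I^0(\pi)\big)\le\exp\big(2\beta(\nu T+2)\big).
$$

Taking the maximum over at most $2NT$ pairs $(I,\pi)$, we find $\mathbb E\hat R_T\le2\beta\nu T+2L$. Since $\psi$ is concave and increasing,

$$
\mathbb E\Delta_T\le832HLJ\left(\sqrt{KT}+\frac{\sqrt{2\beta\nu T+3d}}{\beta}\right).
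$$

Substituting this into (10), with $J=16H^2$ and $\beta=n/(12T)$, completes the proof. □

## C Proofs for the Minimax Regret

The upper bound on $\mathfrak R^{\mathrm{obl}}$ follows from Theorem 5.5. If $\nu+d/n\le1$ we apply it to $\mathcal F$, and otherwise to the class $\{0\}$, whose residual is at most $1$. For the lower bounds, note that

$$
\Psi(x)\le\sqrt{KT}+T\sqrt{\nu/n}+T\sqrt{\min\{x,n\}}/n,
$$

so it suffices to treat the three terms separately. Below, $c$ and $C$ denote universal constants that may change from line to line.

### C.1 Lower bound for fixed sequences

**The term $\sqrt{KT}$.** Since $d\ge2$, some $f\in\mathcal F$ has $f(z^0)=0$ and $f(z^1)=1$ at two points $z^0,z^1$. Showing $z^y$ with each binary reward $y$ gives an ordinary bandit problem with residual zero. By Auer et al. (2002, Theorem 5.1), i.i.d. binary rewards force expected regret at least $\sqrt{KT}/20$.

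For the other two terms we use the following observation. Let $P_0,\dots,P_K$ be laws of the learner's transcript. Suppose that under $P_j$, $j\ge1$, the rounds are i.i.d. given a hidden parameter, and the mean of arm $j$ exceeds all other means by $g$. If the average of $\mathrm{TV}(P_0,P_j)$ over $j$ is at most $1/4$, then on average arm $j$ is pulled at most $T/K+T/4$ times under $P_j$. Some $P_j$ then has expected regret at least $gT/4$. We write $B_j$ for the number of queries of arm $j$, so that $\mathbb E_0B_j$ averages at most $n$.

**The dimension term.** Set

$$
u=\min\{d-1,\lfloor n\rfloor\},\qquad h=\lfloor u/2\rfloor,\qquad k=\lceil\sqrt u/2\rceil\le\sqrt u,\qquad\epsilon=\frac1{2000n}.
$$

Take $u+1$ shattered points, and call $u$ of them *rare*. Each coarse measurement independently equals each rare point with probability $\epsilon$. Otherwise it equals the remaining point, whose label is $0$. Under $P_0$, each arm independently labels a uniformly random set of $h$ rare points with $1$, and the others with $0$. Under $P_j$, arm $j$ uses $h+k\le u$ points instead. The residual is zero and $g=k\epsilon$.

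The labels of the distinct rare points queried on arm $j$, in order of discovery, can be generated as draws without replacement that are independent of all other randomness. Let $r=\lfloor u/200\rfloor$. If $r\ge1$, then during the first $r$ draws the conditional probability of a $1$ lies in $[0.49,0.51]$ under $P_0$, and differs by at most $k/(u-r)$ under $P_j$. We use the bound $\mathrm{KL}(\mathrm{Ber}(a)\,\|\,\mathrm{Ber}(b))\le(a-b)^2/(b(1-b))$. The divergence between the two laws of the first $r$ draws is then at most

$$
\frac{rk^2}{0.2499\,(u-r)^2}\le0.021.
$$

By Pinsker's inequality, these draws can be coupled to agree with probability at least $0.89$. This is also true when $r=0$. When the draws agree, the transcripts agree unless more than $r$ queries of arm $j$ hit rare points. Since $m_t$ is chosen before $z_t$ is seen, that event has $P_0$-probability at most

$$
\frac{u\epsilon\,\mathbb E_0B_j}{r+1}\le\frac{\mathbb E_0B_j}{10n}.
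$$

The average total variation distance is thus at most $0.21$. Hence $\mathfrak R^{\mathrm{obl}}\ge k\epsilon T/4\ge cT\sqrt{\min\{d,n\}}/n$.

**The residual term.** If $\nu\le1/n$, this term is at most $T/n$ and is covered by the dimension term. If $\nu>1/n$ and $\nu T<2\ln(KT)$, then $T\sqrt{\nu/n}\le\nu T\le2\sqrt{KT}$, which is also covered.

Otherwise, always show $z^0$. Under $P_0$, all rewards are Bernoulli with mean $\mu=\nu/12$. Under $P_j$, the mean of arm $j$ is raised by $g=\sqrt{\nu/n}/16\le\mu$. The chain rule gives

$$
\mathrm{KL}(P_0\,\|\,P_j)\le\frac{6g^2}{5\mu}\,\mathbb E_0B_j\le\frac{0.06\,\mathbb E_0B_j}{n}.
$$

The average total variation distance is below $1/4$, so some $P_j$ has expected regret at least $gT/4$. Every mean is at most $\nu/6$. By Lemma A.1, the residual exceeds $\nu$ with probability at most $Ke^{-\nu T/2}\le1/T$. Hence $\mathfrak R^{\mathrm{obl}}\ge gT/4-1$, and the $-1$ is absorbed because $\mathfrak R^{\mathrm{obl}}\ge\sqrt{KT}/20$. □

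### C.2 Lower bound for adaptive adversaries

Since $\mathfrak R^{\mathrm{ad}}\ge\mathfrak R^{\mathrm{obl}}$, only the dimension term remains, and we may assume $\min\{D,n\}\ge8$. Put

$$
m=\lfloor\min\{D-2,n\}/2\rfloor\ge\min\{D,n\}/4,\qquad\theta=m/(12n).
$$

We prove that $\mathfrak R^{\mathrm{ad}}\ge cT\sqrt m/n$. We may assume $\theta T\ge16$, since otherwise $T\sqrt m/n\le192$.

**Construction.** In a shattered tree of depth $2m+2$, follow the edge $0$ and then the edge $1$. This gives points $z^0,z^1$ and a subtree of depth $2m$, each of whose paths agrees with a function satisfying $f(z^0)=0$ and $f(z^1)=1$. Every arm starts at the root of this subtree.

Partition the arms into at least $K/3$ groups of size two or three. Partition $[T]$ into $m$ segments of length at most $2T/m$. Each round is independently *active* with probability $\theta$. In an inactive round, every arm shows $z^0$ and has reward $0$.

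Each group proceeds in stages, and stage $j$ has a fresh fair bit $\xi_j$. In the active rounds of the stage, each arm of the group shows the point at its current node. The first arm has reward $\xi_j$ and the others have reward $1-\xi_j$. A *hit* is a query of an arm of the group in an active round. The stage ends after a hit or at the end of a segment, and each arm then follows the edge given by its label. After $2m$ stages, every further stage lasts one round, and an arm with reward $y$ shows $z^y$. The residual is always zero.

**Analysis.** Fix a group. Condition on the learner's randomness, the set of active rounds and the bits of all other groups. The learner cannot observe $\xi_j$ before its last choice in stage $j$. Thus its choices in that stage, and the number $\ell_j$ of active rounds in the stage, are determined by $\xi_1,\dots,\xi_{j-1}$.

It follows that the learner's expected reward is $\mathbb EA/2$, where $A$ is the number of active rounds. It also follows that $M=\sum_j(\xi_j-\frac12)\ell_j$ is a sum of martingale differences. The group contains an arm with total reward $A/2+|M|$, so the expected regret is at least $\mathbb E|M|$.

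The expected number of hits over all groups is at most $\theta B$. Choose a group with at most $3\theta n=m/4$ expected hits. By the inequalities of Markov and Chebyshev, with probability at least $1/2$ this group has at most $m$ hits and $A\ge\theta T/2$. It then has at most $2m$ stages, so Cauchy–Schwarz gives

$$
\mathbb EM^2=\frac14\,\mathbb E\sum_j\ell_j^2\ge\frac{(\theta T/2)^2}{16m}\ge c\,m(T/n)^2.
$$

Let $A_a$ count the active rounds in segment $a$. It is binomial with mean at most $T/n$, and $T/n\ge1$, so $\mathbb EA_a^4\le C(T/n)^4$. Every stage lies within a segment. Burkholder's inequality therefore gives

$$
\mathbb EM^4\le C\,\mathbb E\Big(\sum_j\ell_j^2\Big)^2\le C\,\mathbb E\Big(\sum_{a=1}^mA_a^2\Big)^2\le C\,m^2(T/n)^4.
$$

By Hölder's inequality, $\mathbb E|M|\ge(\mathbb EM^2)^{3/2}/(\mathbb EM^4)^{1/2}\ge cT\sqrt m/n$. □

### C.3 Upper bound for adaptive adversaries

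If $\nu+D/n>1$, replace $\mathcal F$ by $\{0\}$ and take $\nu=D=1$. We may thus assume that $D$ is finite. The calibration can then be learned online, and we combine it with a variant of EXP3.P (Auer et al., 2002). Put

$$
Q=4\nu T+10DL/\beta,\qquad1/\eta=16\big(\sqrt{KT}+\sqrt{Q/\beta}\big).
$$

**Algorithm.** Let $p_t(i)\propto\exp(\eta\sum_{u<t}g_u(i))$ and $q_t(i)=(1-K\gamma)p_t(i)+\gamma$. Draw $i_t\sim q_t$, and query with probability $b_t(i_t)/q_t(i_t)$, where

$$
b_t(i)=\min\{q_t(i),\ \beta(1+Kq_t(i))\}.
$$

Each arm has its own forecaster from Lemma A.4, whose prediction at $z_t(i)$ is $\hat y_t(i)$. If arm $i$ is queried and $q_t(i)>\beta$, the example is passed to its forecaster with probability $\beta/b_t(i)$. Finally, set

$$
X_t(i)=\mathbb 1\{i_t=i\}\left[\frac{\hat y_t(i)}{q_t(i)}+\mathbb 1\{m_t=\mathrm G\}\frac{y_t(i)-\hat y_t(i)}{b_t(i)}\right],\qquad g_t(i)=X_t(i)+\frac{2\eta}{q_t(i)}.
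$$

The query probabilities sum to at most $2TK\beta=B/6$. As before, enforcing the budget costs $\mathcal O(T/n)$.

**Forecast error.** Conditional expectations below are taken after the adversary has chosen round $t$. Let $e_t(i)=\mathbb 1\{q_t(i)>\beta\}(y_t(i)-\hat y_t(i))^2$. A round with $q_t(i)>\beta$ is passed to forecaster $i$ with conditional probability exactly $\beta$. We combine three bounds, each of which holds for all arms simultaneously.

1. By Lemma A.1, $\frac\beta2\sum_te_t(i)$ exceeds the forecaster's error on its passed examples by at most a variable of mean at most $\ln K$.
2. By Lemma A.4, that error exceeds the error of the best $f\in\mathcal F$ on the passed examples by at most $2DL$.
3. Run the experts of Lemma A.4 on the full sequence $z_1(i),z_2(i),\dots$. One of them agrees with some $f\in\mathcal F$ of total error at most $\nu T$. By Lemma A.1, applied to all arms and experts, its error on the passed examples exceeds $2\beta\nu T$ by at most a variable of mean at most $\ln K+DL$.

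Together these give $\mathbb E\max_i\sum_te_t(i)\le\frac2\beta(2\beta\nu T+2\ln K+3DL)\le Q$.

**Regret.** The variable $X_t(i)$ has conditional mean $y_t(i)$. The forecast cancels when $b_t(i)=q_t(i)$, so the conditional second moment of $X_t(i)$ satisfies

$$
v_t(i)\le\frac2{q_t(i)}+\frac{2e_t(i)}{\beta(1+Kq_t(i))}.
$$

We also have $\eta|X_t(i)|\le\eta(1/\gamma+1/\beta)\le1/4$ and $2\eta/q_t(i)\le1/2$. Since $e^x\le1+x+x^2$ for $x\le1$, the variables $M_i=\eta\sum_t(y_t(i)-X_t(i)-\eta v_t(i))$ satisfy $\mathbb Ee^{M_i}\le1$. By Lemma A.1,

$$
\mathbb E\max_i\sum_ty_t(i)\le\mathbb E\max_i\sum_tg_t(i)+\frac{2\eta Q}\beta+\frac{\ln K}\eta.
$$

The upper bound in (9) applies to $g_t$, because $\eta g_t\le1$. It gives

$$
\max_i\sum_tg_t(i)\le\frac{\ln K}\eta+\sum_t\langle p_t,g_t\rangle+\eta\sum_t\langle p_t,g_t^2\rangle.
$$

Since $p_t\le2q_t$, the conditional mean of $\langle p_t,g_t\rangle$ is at most $\langle q_t,y_t\rangle+K\gamma+4\eta K$. That of $\langle p_t,g_t^2\rangle$ is at most $9K+8\sum_ie_t(i)/(K\beta)$. Combining these bounds,

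$$
\mathbb E[\mathrm{Regret}(T)]\le\frac{2\ln K}\eta+\eta\Big(13KT+\frac{10Q}\beta\Big)+\frac{\sqrt{KT}}4+\mathcal O\Big(\frac Tn\Big)
\le CL^{3/2}\left(\sqrt{KT}+T\sqrt{\frac\nu n}+\frac{T\sqrt D}n\right).
$$

Here $N=K\le T$, so $L=\mathcal O(\log T)$. This completes the proof of Theorem 6.1. □
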